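# Best Log-Sobolev Constants for the Multidimensional Knapsack Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random walk on $\{0,1\}^N$ restricted by any number of knapsack constraints, each satisfied by all points with at most $\varepsilon N$ ones. We determine the worst log-Sobolev constant as a function of $\varepsilon$. For $\varepsilon>1/2$ it is asymptotic to $C(\varepsilon)N$ with $C$ explicit, and it matches the constant of the free walk exactly when $\varepsilon\ge 0.867\ldots$. At $\varepsilon=1/2$ it is of order $N^{3/2}$, with a prefactor given, across the whole critical window, by Dirichlet eigenvalues of the Ornstein–Uhlenbeck operator. For $\varepsilon<1/2$ it grows exponentially, at an explicit rate.

KEYWORDS: knapsack problem, monotone sets, log-Sobolev inequalities, best constants, Faber–Krahn inequalities

AMS SUBJECT CLASSIFICATION: 60J10

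## 1. Introduction

The log-Sobolev constant of a finite Markov chain is seldom known better than up to a multiplicative factor. The walk on the discrete cube is an exception, because it is a product chain. In this paper we ask by how much, exactly, knapsack constraints can increase the constant of this walk, when all we know about them is that every choice of at most $r$ items is feasible.

Let $\mathcal S=\{0,1\}^N$, $|x|=\sum_i x_i$ and $B_r=\{x\in\mathcal S:|x|\le r\}$, where $1\le r\le N$ is an integer. A nonempty set $\Gamma\subset\mathcal S$ is *decreasing* if $x\in\Gamma$ and $y\le x$ imply $y\in\Gamma$. These are exactly the solution sets of systems of constraints $\sum_i a_ix_i\le1$ with nonnegative coefficients. Let $\eta$ be the uniform probability on $\Gamma$. The knapsack chain on $\Gamma$ has generator

$$\mathcal Lf(x)=\frac1N\sum_{y\in\Gamma,\ y\sim x}\big(f(y)-f(x)\big),$$

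where $y\sim x$ means that $x$ and $y$ differ in one coordinate. We write $\lambda(\Gamma)$ for its spectral gap and $P_t=e^{t\mathcal L}$. Let $K(\Gamma)$ be the smallest $K$ such that, for all $f$,

$$\eta(f^2\log f^2)-\eta(f^2)\log\eta(f^2)\le KN\,\eta(-\mathcal Lf\cdot f).\tag{1.1}$$

Gross [7] proved that $K(\mathcal S)=1$. Our object is

$$K_N(r)=\max\{K(\Gamma):\ \Gamma\text{ decreasing},\ B_r\subset\Gamma\}.$$

The chain is a standard device for sampling knapsack solutions, see [12]. Following work of Saloff-Coste [16] and of Löwe and Meise [10], Mathieu [11] proved that $K_N(\lfloor\varepsilon N\rfloor)$ stays bounded when $\varepsilon>1/2$. He states the result for one constraint and points out that the proof covers all decreasing sets. His constant is not explicit, and the argument does not apply when $\varepsilon\le1/2$.

Later work, starting with Ding and Mossel [4], assumes instead that $\Gamma$ has density bounded below. Fei and Ferreira Pinto [5] showed that $\lambda(\Gamma)$ is then of order $1/N$, which gives $K(\Gamma)=O(N)$. Chen [2] showed that the total variation mixing time is $O(N\log N)$. Oliveira Santos, Tripathi and Youssef [13] constructed dense sets with $K(\Gamma)$ of order $N$. They also found $K(B_r)$ up to a universal factor, and bounded $K(\Gamma)$ for sets lying between two nearby balls. These results do not identify the best constant in Mathieu's inequality, and at $r=N/2$ they leave $K_N(r)$ anywhere between $1$ and $O(N)$.

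Our main tool is an entropy inequality valid on every decreasing set. We combine it with two localizations, one in $|x|$ and one in the values of $f$, which lose nothing at leading order.

### Statement of the main results

Put $h(p)=-p\log p-(1-p)\log(1-p)$ and $c(p)=1-2\sqrt{p(1-p)}$. For $\varepsilon\in\,]1/2,1]$ define

$$C(\varepsilon)=\max\Big\{1,\ \max_{\varepsilon\le p\le1}\frac{(p/\varepsilon)\log2-h(p)}{c(p)}\Big\}.\tag{1.2}$$

**Theorem 1.1** (best constant). *If $(2r-N)/\sqrt N\to+\infty$, then $K_N(r)\sim C(r/N)$. In particular $K_N(\lfloor\varepsilon N\rfloor)\to C(\varepsilon)$ for every $\varepsilon\in\,]1/2,1]$.*

The function $C$ is continuous. It equals $1$ if and only if

$$\varepsilon\ge\varepsilon_c:=\max_{1/2\le p\le1}\frac{p\log2}{h(p)+c(p)}=0.867\ldots,$$

and we shall see that

$$\frac{(1-\varepsilon)\log2}{2\varepsilon-1}\le C(\varepsilon)\le1+\frac{(1-\varepsilon)\log2}{2\varepsilon-1}.\tag{1.3}$$

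For $u\in\mathbf R$, let $\mu(u)$ be the principal Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator on $]u,\infty[$:

$$\mu(u)=\inf_{\varphi\in C_c^\infty(]u,\infty[)}\frac{\int\varphi'(y)^2e^{-y^2/2}\,dy}{\int\varphi(y)^2e^{-y^2/2}\,dy}.$$

This function is positive, continuous and increasing, and it grows quadratically at $+\infty$.

**Theorem 1.2** (critical window). *If $(2r-N)/\sqrt N\to s\in\mathbf R$, then*

$$K_N(r)\sim\kappa(s)\sqrt N,\qquad\text{where}\quad\kappa(s)=\frac{\log2}{2}\,\max_{t>0}\frac{t}{\mu(s+t)}.$$

Thus, for sets containing the ball of radius $N/2$, the best constant $KN$ in (1.1) is asymptotic to $\kappa(0)N^{3/2}$. Numerically, $\kappa(0)\approx0.20$.

**Theorem 1.3** (below the window). *Suppose $r/N\to\varepsilon\in\,]0,1/2[$, and let $\beta$ be the unique solution in $]2\varepsilon,1[$ of $\beta h(\varepsilon/\beta)=(2\beta-1)\log2$. Then*

$$K_N(r)=2^{(1-\beta)N+o(N)}.$$

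*The same estimate holds for the maximum of $1/\lambda(\Gamma)$ over decreasing sets containing $B_r$.*

The ball itself is not the worst case.

**Theorem 1.4** (Hamming balls). *If $r/N\to\varepsilon\in\,]1/2,1]$, then $K(B_r)\to\max\{1,(\log2)/\varepsilon\}$.*

We record three consequences.

(i) *Constraints that cost nothing*: one always has $K(\Gamma)\ge1$. So for $\varepsilon\ge\varepsilon_c$, every decreasing set containing $B_{\lfloor\varepsilon N\rfloor}$ satisfies $K(\Gamma)=1+o(1)$. This statement fails for every smaller $\varepsilon$.

(ii) *Hypercontractivity*: by Theorem 3.5 of [3], $K(\Gamma)$ is the least $K$ such that $P_t$ is a contraction from $L_2(\eta)$ to $L_q(\eta)$ whenever $q>2$ and $t\ge\frac14KN\log(q-1)$. The theorems therefore give the best estimates of this form.

(iii) *Mixing time*: as in [11], let $T(\Gamma)$ be the first time $t$ at which $|P_tf(x)-\eta(f)|\le\frac12\eta(f^2)^{1/2}$ for all $x$ and $f$. We prove in Section 4 that, up to universal factors and for all $N/2\le r\le N$,

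$$\max_{\Gamma\supset B_r}T(\Gamma)\asymp N\log N+\frac{N^2}{2r-N+\sqrt N}.\tag{1.4}$$

So the bound $T=O(N\log N)$ of [11] persists exactly as long as $\varepsilon-1/2$ is at least of order $1/\log N$. At $\varepsilon=1/2$ the worst $T$ is of order $N^{3/2}$, although the total variation mixing time remains $O(N\log N)$ by [2].

The extremal sets in Theorems 1.1 and 1.2 are

$$\Gamma_{r,d}=B_r\cup F_d,\qquad F_d=\{x:\ x_j=0\text{ for all }j>d\}.$$

They are cut out by the constraints $|x|+(N-r)x_j\le N$, $j>d$. A walk started in $F_d\setminus B_r$ cannot leave the face $F_d$ before it has come down to level $r$.

For fixed $\varepsilon>1/2$, a bounded number of constraints suffices to approach $C(\varepsilon)$, see Remark 3.3. For a single constraint and $1/2<\varepsilon<\varepsilon_c$, we only obtain that the best constant lies between those of Theorems 1.4 and 1.1.

## 2. Entropy estimates

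From now on $\Gamma$ is a decreasing set containing $B_r$, and $m=2r-N$. The letter $A$ denotes constants independent of $N$, $\Gamma$ and the functions considered. Functions on $\Gamma$ are extended by zero to $\mathcal S$. We use the counting measure:

$$\|f\|^2=\sum_xf(x)^2,\qquad Q(f)=\sum_{xy}\big(f(x)-f(y)\big)^2,$$

$$\operatorname{Ent}(f^2)=\sum_{x\in\Gamma}f(x)^2\log\frac{f(x)^2}{\eta(f^2)},\qquad\operatorname{Var}(f)=\sum_{x\in\Gamma}\big(f(x)-\eta(f)\big)^2.$$

Here $\sum_{xy}$ runs over the edges with both endpoints in $\Gamma$, each counted once, and $y$ is the upper endpoint. Inequality (1.1) reads $\operatorname{Ent}(f^2)\le KQ(f)$, and $Q(|f|)\le Q(f)$. If $\|f\|=1$, then $\nu=f^2$ is a probability and

$$\operatorname{Ent}(f^2)=\log\sharp\Gamma-H(\nu),\tag{2.1}$$

where $H$ is the Shannon entropy.

We use the standard linearization of (1.1) (see [3]) and Rothaus' lemma [15]:

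$$2\operatorname{Var}(f)\le K(\Gamma)Q(f),\qquad\operatorname{Ent}(f^2)\le\operatorname{Ent}\big((f-\eta(f))^2\big)+2\operatorname{Var}(f).\tag{2.2}$$

For $f(x)=x_1$ we have $p=\eta(f)\le1/2$, $Q(f)=p\,\sharp\Gamma$ and $\operatorname{Var}(f)=p(1-p)\,\sharp\Gamma$. Hence $K(\Gamma)\ge1$.

We also use the Poincaré inequality of Fei and Ferreira Pinto [5, Theorem 1.6], which implies that

$$\operatorname{Var}(f)\le\frac{2^N}{\sharp\Gamma}\,Q(f).\tag{2.3}$$

Let $\deg(x)$ be the number of neighbours of $x$ in $\Gamma$. The next lemma tensorizes two-point inequalities, as is done on the full cube in [7] and [17].

**Lemma 2.1.** *Let $f\ge0$ be a function on $\Gamma$ with $\|f\|=1$, and let $\nu=f^2$. Then:*

(i) $\ \nu(\deg)\log2\le H(\nu)+Q(f)$;

(ii) $\ \varepsilon^{-1}\nu(|x|)\log2\le H(\nu)+C(\varepsilon)Q(f)$ *for every $\varepsilon\in\,]1/2,1]$;*

(iii) $\ 2\nu(|x|)\le H(\nu)/\log2+3\sqrt{NQ(f)}$.

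*Proof.* For an edge $xy$ put $n_{xy}=\nu(x)+\nu(y)$ and $p_{xy}=\nu(y)/n_{xy}$, ignoring edges with $n_{xy}=0$. If $X$ has law $\nu$, the chain rule gives

$$H(\nu)\ge\sum_iH(X_i\mid X_j,\ j\ne i)=\sum_{xy}n_{xy}h(p_{xy}),$$

since edges leaving $\Gamma$ contribute nothing. Moreover

$$Q(f)=\sum_{xy}n_{xy}c(p_{xy}),\qquad\nu(\deg)=\sum_{xy}n_{xy},\qquad\nu(|x|)=\sum_{xy}n_{xy}p_{xy}.$$

The last identity holds because all lower neighbours of a point of $\Gamma$ lie in $\Gamma$.

Gross' two-point inequality states that

$$\log2\le h(p)+c(p)\qquad(0\le p\le1).\tag{2.4}$$

Summing it with weights $n_{xy}$ gives (i).

We also have $(p/\varepsilon)\log2\le h(p)+C(\varepsilon)c(p)$. This follows from (2.4) if $p\le\varepsilon$, and from (1.2) otherwise. Summing gives (ii).

Finally, by the Cauchy–Schwarz inequality,

$$2\nu(|x|)-\nu(\deg)=\sum_{xy}\big(f(y)^2-f(x)^2\big)\le\sqrt{2NQ(f)}.$$

Since $f\ge0$ we have $Q(f)\le N$, so $Q(f)\le\sqrt{NQ(f)}$. As $\sqrt2+1/\log2<3$, (iii) follows from (i). □

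By (iii), if $\gamma>0$ and $g$ is supported in $\{|x|\ge(1/2+\gamma)N\}$, then

$$\|g\|^2\le\frac{9}{4\gamma^2N}\,Q(g).\tag{2.5}$$

We cut functions into pieces with the IMS localization formula (see [18]). If $\sum_j\chi_j^2=1$, expanding the squares gives

$$\sum_jQ(\chi_jf)=Q(f)+\sum_{xy}f(x)f(y)\sum_j\big(\chi_j(x)-\chi_j(y)\big)^2.\tag{2.6}$$

For $a\in\mathbf R$ and $w>0$, let $\vartheta(x)=\frac\pi2\min\{1,(|x|-a)_+/w\}$. To *cut $f$ between $a$ and $a+w$* means to form $f_0=f\cos\vartheta$ and $f_1=f\sin\vartheta$. Then $f_0$ is supported in $\{|x|<a+w\}$ and $f_1$ in $\{|x|>a\}$. Since $\sum_{xy}|f(x)f(y)|\le N\|f\|^2/2$, formula (2.6) yields

$$Q(f_0)+Q(f_1)\le Q(f)+2Nw^{-2}\|f\|^2.\tag{2.7}$$

For $g\neq0$, define the codimension of its support by

$$k(g)=N-\log_2\sharp\operatorname{supp}g.$$

**Lemma 2.2.** *Let $g\ge0$, $\|g\|=1$ and $k=k(g)$. Then:*

(i) *for $0<w<m/2$,* $\ k\log2\le C\big((r-w)/N\big)\big(Q(g)+2Nw^{-2}\big)$;

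(ii) $\ Q(g)+2\ge\min\big\{k\log2,\ (m+k-2\sqrt N)_+^2/(9N)\big\}$.

*Proof.* Cut $g$ between $r-w$ and $r$. Every probability carried by $\operatorname{supp}g$ has entropy at most $(N-k)\log2$. On the support of $g_0$ all degrees equal $N$, so Lemma 2.1(i) gives, for any $w>0$,

$$k\log2\,\|g_0\|^2\le Q(g_0).\tag{2.8}$$

On the support of $g_1$ we have $|x|>r-w$. If $w<m/2$, Lemma 2.1(ii) gives $k\log2\,\|g_1\|^2\le C((r-w)/N)\,Q(g_1)$. For any $w>0$, Lemma 2.1(iii) gives $(m+k-2w)_+^2\|g_1\|^2\le9NQ(g_1)$. We conclude with (2.7), taking $w=\sqrt N$ for (ii). □

## 3. Localization and log-Sobolev inequalities

The usual way to remove a term $\|f\|^2$ from a log-Sobolev inequality, through Rothaus' lemma, adds a quantity of order one to $K$. We cannot afford this when $K$ is bounded, and the first lemma avoids it.

**Lemma 3.1.** *Let $\gamma>0$, $r\ge(1/2+3\gamma)N$ and $U=\{x\in\Gamma:|x|>r-\gamma N\}$. Suppose that $M\ge1$ and that $\operatorname{Ent}(g^2)\le MQ(g)$ for all $g$ supported in $U$. Then $K(\Gamma)\le M(1+A/N)$, where $A$ depends only on $\gamma$.*

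*Proof.* Let $f\ge0$ with $\eta(f^2)=1$, and put $g=f-1$ on $\Gamma$. Since $0\le\eta(f)\le1$, (2.3) gives

$$\|g\|^2=2\,\sharp\Gamma\,(1-\eta(f))\le2\operatorname{Var}(f)\le4Q(f).\tag{3.1}$$

Cut $g$ between $r-2\gamma N$ and $r-\gamma N$. The upper piece equals $g$ on $U$ and satisfies (2.5). With (2.7) and (3.1) we get

$$\|g\mathbf 1_U\|^2\le AQ(f)/N.\tag{3.2}$$

Now let $g_0,g_1$ be obtained by cutting $g$ between $r-\gamma N$ and $r$. Put

$$\Phi(u)=u^2\log u^2-u^2+1,\qquad\Psi(u)=u^2\log(1+u^2).$$

The ratio $(\Phi(1+u)-\Psi(u))/u^2$ has finite limits at $0$ and $+\infty$, so it is bounded on $[-1,\infty[$. From $\chi^2(1+u^2)\le1+\chi^2u^2$ for $|\chi|\le1$, we get $\Psi(g)\le\Psi(g_0)+\Psi(g_1)+g^2\log2$. Since $g_0=g$ outside $U$, it follows that

$$\operatorname{Ent}(f^2)=\sum_\Gamma\Phi(1+g)\le\sum_\Gamma\Phi(1+g_0)+\sum_\Gamma\Psi(g_1)+A\|g\mathbf 1_U\|^2.\tag{3.3}$$

For the first sum, regard $G=1+g_0$ as a function on the whole cube, equal to $1$ outside $\Gamma$. Let $\theta$ be the mean of $G^2$ over $\mathcal S$. Every edge of $\mathcal S$ that meets the support of $g_0$ lies in $B_r$. Since $\Phi(1)=0$ and $K(\mathcal S)=1$,

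$$\sum_\Gamma\Phi(1+g_0)=\sum_{\mathcal S}G^2\log\frac{G^2}\theta+2^N(\theta\log\theta-\theta+1)\le Q(g_0)+2^N(\theta-1)^2.$$

We have $2^N(\theta-1)=\sum(2g_0+g_0^2)$, while $\sum(2g+g^2)=0$ and $\|g\|^2\le2^{N+1}$. Therefore

$$2^N|\theta-1|\le\sum_U|g|\,(2+|g|)\le4\cdot2^{N/2}\|g\mathbf 1_U\|.$$

So the first sum in (3.3) is at most $Q(g_0)+16\|g\mathbf 1_U\|^2$.

For the second sum, assume $g_1\ne0$ and write $g_1^2=\eta(g_1^2)u$. Since $\eta(g_1^2)\le2$ and $u\log(1+2u)\le u\log u+u+1$,

$$\sum_\Gamma\Psi(g_1)\le\operatorname{Ent}(g_1^2)+2\|g_1\|^2\le MQ(g_1)+2\|g\mathbf 1_U\|^2.$$

Thus $\operatorname{Ent}(f^2)\le M(Q(g_0)+Q(g_1))+A\|g\mathbf 1_U\|^2$. Inequalities (2.7), (3.1) and (3.2) finish the proof. □

The second lemma passes from bounds in terms of the support to log-Sobolev inequalities. Up to a universal factor this is known, see [1] and [8, Theorem 1.2]. Using (2.6) in the truncation brings the factor close to one.

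**Lemma 3.2.** *Let $U\subset\Gamma$ and $M,M'\ge0$. Suppose that $k(g)\log2\le MQ(g)+M'$ for all $g\ge0$ supported in $U$ with $\|g\|=1$. Then, for all $v>0$ and all $f$ supported in $U$,*

$$\operatorname{Ent}(f^2)\le(1+3v^{-2})MQ(f)+(M'+4v)\|f\|^2.\tag{3.4}$$

*If $U=\Gamma$, then*

$$K(\Gamma)\le(1+3v^{-2})M+(M'+4v+2)\,2^N/\sharp\Gamma.\tag{3.5}$$

*Proof.* We may assume $f\ge0$. Let $\chi(u)=\cos(\pi u/2)$ on $[-1,1]$, and $\chi=0$ elsewhere. The curve $u\mapsto(\chi(u-j))_{j\in\mathbf Z}$ runs on the unit sphere of $\ell^2$ at speed $\pi/2$. Put $f_j=f\,\chi(v^{-1}\log f-j)$, with $f_j=0$ where $f=0$. By (2.6) and the inequality $ab\log^2(a/b)\le(a-b)^2$,

$$\sum_jQ(f_j)\le(1+3v^{-2})Q(f).$$

On the support of $f_j$, the values of $f^2$ differ by a factor at most $e^{4v}$. Hence $f^2\le e^{4v}\|f\|^2/\sharp\operatorname{supp}f_j$ there, and so $\log(f^2/\eta(f^2))\le k(f_j)\log2+4v$. Summing over the nonzero pieces,

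$$\operatorname{Ent}(f^2)\le\sum_j\|f_j\|^2\big(k(f_j)\log2+4v\big)\le M\sum_jQ(f_j)+(M'+4v)\|f\|^2.$$

This proves (3.4). For (3.5), apply (3.4) to $f-\eta(f)$ and use (2.2) and (2.3). □

*End of the proof of Theorem 1.1.* We first check (1.3). By (2.4), the ratio in (1.2) exceeds $\varepsilon^{-1}(p-\varepsilon)\log2/c(p)$ by a number in $[0,1]$. Write $\sigma=2\varepsilon-1$ and $2p-1=2u/(1+u^2)$ with $u\ge1$. Then $c(p)=2/(1+u^2)$ and

$$\frac{p-\varepsilon}{c(p)}=\frac{2u-\sigma(1+u^2)}4.$$

The maximum is $\varepsilon(1-\varepsilon)/\sigma$, attained at $u=1/\sigma$, and (1.3) follows. The corresponding value $p_\varepsilon$ of $p$ satisfies $p_\varepsilon-\varepsilon\sim\sigma/2$ and $c(p_\varepsilon)\sim2\sigma^2$ as $\sigma\to0$.

Passing to subsequences, we may assume that $\varepsilon_N=r/N$ converges to some $\varepsilon\in[1/2,1]$. Put $w=(m\sqrt N)^{1/2}$, so that $w/\sqrt N\to\infty$ and $w/m\to0$.

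*Upper bound.* Suppose $\varepsilon>1/2$, and fix $0<\gamma<(\varepsilon-1/2)/3$. By (2.1) and Lemma 2.1(ii), the hypothesis of Lemma 3.1 holds for large $N$ with $M=C(\varepsilon-2\gamma)$. Letting $N\to\infty$ and then $\gamma\to0$ gives $\limsup K_N(r)\le C(\varepsilon)$.

Suppose $\varepsilon=1/2$. By Lemma 2.2(i), Lemma 3.2 applies with $U=\Gamma$, $M=C((r-w)/N)$ and $M'=2MN/w^2=o(M)$. By (1.3), $M\sim C(\varepsilon_N)\to\infty$. Taking $v=\sqrt M$ in (3.5) gives $K_N(r)\le(1+o(1))C(\varepsilon_N)$.

*Lower bound.* Since $K_N(r)\ge1$, we may assume $\varepsilon<1$. If $\varepsilon>1/2$, fix $p\in\,]\varepsilon,1[$. If $\varepsilon=1/2$, take $p=p_{\varepsilon_N}$. In both cases $w/N=o(p-\varepsilon_N)$, so $d=\lceil(r+2w)/p\rceil\le N$ for large $N$.

Take $\Gamma=\Gamma_{r,d}$. Let $g$ be the square root of the product Bernoulli measure of parameter $p$ on $F_d$. Let $f$ be the upper piece obtained by cutting $g$ between $r$ and $r+w$. By Chebyshev's inequality, $\|f\|\to1$.

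Every edge of $\Gamma_{r,d}$ that meets $F_d\setminus B_r$ lies in $F_d$. We may therefore compute $Q(f)$ within the cube $F_d$, where $g$ has energy $d\,c(p)$. By (2.7), $Q(f)\le d\,c(p)+o(1)$.

The probability $\nu=f^2/\|f\|^2$ is exchangeable on $F_d$, and its density with respect to $g^2$ is nondecreasing in $|x|$. So its coordinates have mean at least $p>1/2$, and $H(\nu)\le d\,h(p)$.

Now $\sharp\Gamma\ge2^{N-1}$, $dp=\varepsilon_NN+O(w)$ and $d\,c(p)\to\infty$. From (2.1) we obtain

$$K(\Gamma_{r,d})\ge(1-o(1))\,\frac{(p/\varepsilon_N)\log2-h(p)-O(w/N)}{c(p)}.$$

The term $O(w/N)$ is negligible, because the rest of the numerator is at least $(p-\varepsilon_N)\log2$. If $\varepsilon>1/2$, we conclude by optimizing over $p$. If $\varepsilon=1/2$, the choice of $p$ and (1.3) show that the right side is at least $(1-o(1))C(\varepsilon_N)$. □

**Remark 3.3.** Let $r/N\to\varepsilon>1/2$, and fix an integer $n$ and a number $p$ with $\varepsilon+1/n<p<1$. Put $R=r+n\lceil N/n^2\rceil$ and $d=\lceil R/p\rceil$. Split the last $N-d$ coordinates into $n^2$ blocks $I$ of size at most $\lceil N/n^2\rceil$. Let $\Gamma$ be defined by the $n^2$ constraints $|x|+n\sum_{i\in I}x_i\le R$. It contains $B_r$ and $F_d\cap B_R$.

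The layers $R-n,\dots,R$ of $F_d$ have no neighbour in $\Gamma\setminus F_d$. Let $f$ be the sum of their indicator functions, each normalized to have norm one. The edges between layers $\ell$ and $\ell+1$ contribute $\sqrt{(\ell+1)(d-\ell)}$ to $\sum_{xy}f(x)f(y)$. Hence $Q(f)/\|f\|^2\le d\,(c(p)+1/n)+o(N)$. The support of $f$ has $e^{dh(p)+o(N)}$ points, so

$$\liminf K(\Gamma)\ge\frac{p(\varepsilon+1/n)^{-1}\log2-h(p)}{c(p)+1/n}.$$

Thus $C(\varepsilon)$ is approached with a number of constraints independent of $N$.

## 4. Faber–Krahn inequalities

By Lemma 3.2, it remains to bound $Q(g)$ from below in terms of $k(g)$. In the critical window, the next lemma shows that the best support of a given size is asymptotically the part of a face lying above level $r$.

**Lemma 4.1.** *Suppose $m/\sqrt N\to s$. Let $g=g_N\ge0$ be functions on decreasing sets $\Gamma_N\supset B_r$, with $\|g\|=1$ and $k(g)/\sqrt N\to t\in\,]0,\infty[$. Then*

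$$\liminf Q(g)\ge2\mu(s+t).$$

*Proof.* We may assume that $Q(g)$ is bounded. Write $k=k(g)$, $\nu=g^2$, $z(x)=(2|x|-N)/\sqrt N$ and $\delta=2/\sqrt N$. Fix $\gamma>0$. Inequalities (2.7) and (2.8), with $w=\gamma\sqrt N/4$, show that

$$\nu(z\le s-\gamma)=O(1/k)\to0.\tag{4.1}$$

*A comparison function.* Let $u=s+t-2\gamma$ and $\mu=\mu(u)$. The positive Dirichlet eigenfunction on $]u,\infty[$ solves $\psi''-y\psi'=-\mu\psi$. It is $\psi=\psi_\mu$, where $\psi_a(y)=e^{y^2/4}D_a(y)$ and $D_a$ is the parabolic cylinder function. One has $\psi_a'=a\psi_{a-1}$, and $\psi_a(y)\sim y^a$ as $y\to+\infty$, see [14, Chapter 12]. Moreover $\psi'>0$, because

$$\psi'(y)e^{-y^2/2}=\mu\int_y^\infty\psi(\xi)e^{-\xi^2/2}\,d\xi.$$

Choose a smooth $\omega\ge0$ on $\mathbf R$ that vanishes for $z\le s-2\gamma$ and satisfies $\omega(z)^2=(\psi'/\psi)(z+t)$ for $z\ge s-\gamma$. Put $W=\omega^2$. By the asymptotics above, $W$, $W'$, $W''$ and $\omega'$ are bounded. The function

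$$V(z)=(z+t)W(z)-W'(z)-W(z)^2$$

is bounded, and equals $\mu$ for $z\ge s-\gamma$.

Let $\Theta(z)=\exp\int_{-\infty}^zW$. On each edge, apply $2ab\le\tau a^2+\tau^{-1}b^2$ with $\tau=\Theta(z(y))/\Theta(z(x))$. This gives

$$Q(g)\ge\sum_x\nu(x)\sum_{y\in\Gamma,\ y\sim x}\Big(1-\frac{\Theta(z(y))}{\Theta(z(x))}\Big).\tag{4.2}$$

Uniformly in $z$,

$$\frac{\Theta(z\pm\delta)}{\Theta(z)}=1\pm\delta W(z)+\frac{\delta^2}2\big(W'(z)+W(z)^2\big)+O(\delta^3).$$

If the inner sum in (4.2) ran over all $N$ neighbours of $x$, it would therefore equal $2(zW-W'-W^2)+O(\delta)$.

*The missing neighbours.* The $N-\deg(x)$ neighbours outside $\Gamma$ all lie above $x$. Omitting one of them increases the inner sum by

$$\frac{\Theta(z+\delta)}{\Theta(z)}-1\ge\delta\,\bar\omega(z)^2,\qquad\text{where}\quad\bar\omega(z)=\Big(\frac1\delta\int_0^\delta\omega(z+\xi)^2\,d\xi\Big)^{1/2}.$$

With $G(x)=g(x)\bar\omega(z(x))$, we obtain

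$$Q(g)\ge2\nu(zW-W'-W^2)+\delta\sum_x\big(N-\deg(x)\big)G(x)^2-O(\delta).\tag{4.3}$$

By Minkowski's inequality, $\bar\omega$ is bounded and Lipschitz, uniformly in $N$. Hence $Q(G)\le A(Q(g)+N\delta^2)=O(1)$. The support of $G$ lies in that of $g$, so Lemma 2.1(i) applied to $G$ gives

$$\sum_x\big(N-\deg(x)\big)G(x)^2\ge k\|G\|^2-O(1).$$

Finally $\delta k\to2t$ and $\|G\|^2=\nu(W)+O(\delta)$. So (4.3) becomes $Q(g)\ge2\nu(V)-o(1)$. By (4.1), $\nu(V)\to\mu(s+t-2\gamma)$. Let $\gamma\to0$. □

*End of the proof of Theorem 1.2.* Fix $\kappa'>\kappa(s)$ and $t_0>0$. We claim that for large $N$, all $\Gamma\supset B_r$ and all $g\ge0$ with $\|g\|=1$,

$$k(g)\log2\le\sqrt N\,\big(\kappa'Q(g)+t_0\big).\tag{4.4}$$

Suppose this fails along a sequence, and put $t_N=k(g)/\sqrt N$. Then $t_N>t_0$, and Lemma 2.2(ii) gives, for large $N$,

$$2+\frac{t_N\log2}{\kappa'}\ge\min\Big\{\sqrt N\,t_N\log2,\ \frac{(t_N+s-3)_+^2}9\Big\}.$$

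So $t_N$ is bounded, and a subsequence converges to some $t>0$. Lemma 4.1 then gives $t\log2\ge2\kappa'\mu(s+t)$, contradicting $\kappa'>\kappa(s)$. This proves (4.4).

By the central limit theorem, $2^N/\sharp\Gamma$ is bounded in terms of $s$. So (3.5) with $v=N^{1/4}$ yields $\limsup K_N(r)/\sqrt N\le\kappa'+At_0$. Letting $t_0\to0$ and $\kappa'\to\kappa(s)$ gives the upper bound.

For the lower bound, fix $t>0$ and $\varphi\in C_c^\infty(]s+t,\infty[)$. Take $d=N-\lfloor t\sqrt N\rfloor$ and $\Gamma=\Gamma_{r,d}$. Let $f(x)=\varphi((2|x|-d)/\sqrt d)$ on $F_d$, and $f=0$ elsewhere. Since $(2r-d)/\sqrt d\to s+t$, the function $f$ vanishes on $B_r$ for large $N$. Only edges of $F_d$ then contribute to $Q(f)$, and the central limit theorem gives

$$\frac{Q(f)}{\|f\|^2}\to2\,\frac{\int\varphi'(y)^2e^{-y^2/2}\,dy}{\int\varphi(y)^2e^{-y^2/2}\,dy}.$$

By (2.1), $\operatorname{Ent}(f^2)/\|f\|^2\ge\log(2^{-d}\sharp\Gamma)\ge t\sqrt N\log2-O(1)$. Optimize over $\varphi$ and $t$. □

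*Proof of (1.4).* Let $\Lambda(v)$ be the infimum of $Q(g)/(N\operatorname{Var}(g))$ over nonconstant $g\ge0$ with $\eta(\operatorname{supp}g)\le v$. The spectral profile bound [6, Theorem 1.1] gives

$$T(\Gamma)\le\int_{4/\sharp\Gamma}^8\frac{2\,dv}{v\Lambda(v)}.$$

By (2.3), $N\Lambda\ge1/2$. Together with Lemma 2.2(ii), this shows that for $k\ge1$,

$$N\Lambda(2^{-k})\ge A^{-1}\min\big\{k,\ (m+k+\sqrt N)^2/N\big\}.$$

The upper bound follows:

$$T(\Gamma)\le AN\Big(1+\int_1^N\Big(\frac1k+\frac N{(m+k+\sqrt N)^2}\Big)dk\Big)\le A\Big(N\log N+\frac{N^2}{m+\sqrt N}\Big).$$

For the lower bound, $T(\mathcal S)$ is of order $N\log N$. By [3, Corollary 3.11], the worst $L_2$ distance to equilibrium needs time at least $NK(\Gamma)/2$ to fall to $1/e$. By submultiplicativity, that time is at most $2T(\Gamma)$. Finally, Theorems 1.1 and 1.2, applied along subsequences, show that $K_N(r)\ge A^{-1}N/(m+\sqrt N)$. □

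We turn to the ball. We use Samorodnitsky's Faber–Krahn inequality for the cube [17, Theorem 1.4]. Let $\mathcal DG(x)$ be the sum of $G$ over the upper neighbours of $x$ in $\mathcal S$. The inequality says that if $G$ is supported in a set of $e^{Nh(q)}$ points, with $q\in[0,1/2]$, then

$$\langle G,\mathcal DG\rangle\le N\sqrt{q(1-q)}\,\|G\|^2.\tag{4.5}$$

**Lemma 4.2.** *Let $\Gamma=B_r$ with $r/N\to\varepsilon>1/2$, and fix $0<\gamma<(\varepsilon-1/2)/3$. Put $M=\max\{1,(\log2)/\varepsilon\}$. Uniformly over $g\ge0$ with $\|g\|=1$ supported in $U=\{r-\gamma N<|x|\le r\}$,*

$$k(g)\log2\le MQ(g)+o(N).$$

*Proof.* Let $n=\lfloor\sqrt N\rfloor$, and let $S$ be the set of points of $\mathcal S$ within distance $n$ of $\operatorname{supp}g$. Define $q\in\,]0,1/2]$ by $\sharp S=e^{Nh(q)}$, and put $b=\sqrt{q(1-q)}$. Since $\sharp S\le(N+1)^n\,\sharp\operatorname{supp}g$, it suffices to prove

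$$\log2-h(q)\le MQ(g)/N+o(1).\tag{4.6}$$

Let $\phi\ne0$ be the restriction of $g$ to one layer. The operator $\mathcal D\mathcal D^*-\mathcal D^*\mathcal D$ is multiplication by $N-2|x|$. So $\|\mathcal D^*G\|\le\|\mathcal DG\|$ whenever $G$ is supported above level $N/2$. For large $N$ and $1\le j\le n$, it follows that

$$\|\mathcal D^j\phi\|^2=\langle\mathcal D^{j-1}\phi,\mathcal D^*\mathcal D^j\phi\rangle\le\|\mathcal D^{j-1}\phi\|\,\|\mathcal D^{j+1}\phi\|.$$

The ratios $\|\mathcal D^{j+1}\phi\|/\|\mathcal D^j\phi\|$ are thus nondecreasing in this range. The function $G=\sum_{j=0}^n\mathcal D^j\phi/\|\mathcal D^j\phi\|$ is supported in $S$. It satisfies $\|G\|^2=n+1$ and $\langle G,\mathcal DG\rangle\ge n\|\mathcal D\phi\|/\|\phi\|$. By (4.5),

$$\|\mathcal D\phi\|\le(1+1/n)Nb\,\|\phi\|.$$

Let $u_j$ be the norm of the restriction of $g$ to layer $r-j$. Degrees equal $r$ on the top layer and $N$ below it, so

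$$\frac{Q(g)}N\ge\varepsilon u_0^2+\sum_{j\ge1}u_j^2-2b\sum_{j\ge0}u_ju_{j+1}-o(1).$$

We now use $2u_ju_{j+1}\le\tau u_j^2+\tau^{-1}u_{j+1}^2$.

If $b\ge1-\varepsilon$, the choice $\tau=1$ gives $Q(g)/N\ge1-2b-o(1)$, and (4.6) follows from (2.4).

If $b<1-\varepsilon$, the choice $\tau=b/(1-\varepsilon)$ gives $Q(g)/N\ge\varepsilon-b^2/(1-\varepsilon)-o(1)$. It remains to check that

$$\log2-h(q)=\sum_{j\ge1}\frac{(1-4b^2)^j}{2j(2j-1)}\le M\Big(\varepsilon-\frac{b^2}{1-\varepsilon}\Big).$$

As functions of $b^2$, the left side is convex and the right side is affine. The inequality holds at $b=0$ because $M\varepsilon\ge\log2$, and at $b=1-\varepsilon$ by (2.4). So it holds in between. □

*End of the proof of Theorem 1.4.* By Lemma 4.2 and (3.4) with $v=\sqrt N$, functions supported in $U$ satisfy $\operatorname{Ent}(f^2)\le(M+o(1))Q(f)+o(N)\|f\|^2$. By (2.5), the last term is $o(1)Q(f)$. Lemma 3.1 then gives $K(B_r)\le M+o(1)$.

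Conversely $K(B_r)\ge1$, and the indicator function of a point of level $r$ shows that $K(B_r)\ge r^{-1}\log\sharp B_r$, which tends to $(\log2)/\varepsilon$. □

## 5. Poincaré inequalities

In this section $r/N\to\varepsilon\in\,]0,1/2[$. By (2.1) and (2.2),

$$\frac2{N\lambda(\Gamma)}\le K(\Gamma)\le\frac{N+2}{N\lambda(\Gamma)},$$

so it is enough to treat the spectral gap.

The function $\beta\mapsto\beta h(\varepsilon/\beta)-(2\beta-1)\log2$ has derivative $-\log(1-\varepsilon/\beta)-2\log2<0$ on $[2\varepsilon,1]$. It is positive at $2\varepsilon$ and negative at $1$. So its zero $\beta$ exists and is unique, and $\beta>1/2$ because $h(\varepsilon/\beta)>0$. Put $d=\lceil\beta N\rceil$. By Stirling's formula,

$$2^{N-d}=2^{(1-\beta)N+o(N)},\qquad R:=(N+1)\,2^d\Big/\binom dr=2^{(1-\beta)N+o(N)}.\tag{5.1}$$

**Lemma 5.1.** *If $E$ is decreasing and $\sharp E\le2^d$, then $\sharp E\le R\,\sharp(E\cap B_r)$.*

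*Proof.* Let $E_\ell$ denote layer $\ell$ of $E$. It suffices to show that $\sharp E_\ell\le2^d\,\sharp E_r/\binom dr$ for every nonempty layer with $\ell>r$.

Write $\sharp E_\ell=\binom y\ell$ with $y\ge\ell$ real. Lovász' form of the Kruskal–Katona theorem [9, Problem 13.31] gives $\sharp E_r\ge\binom yr$. If $y\ge d$, we are done, because $\sharp E_\ell\le2^d$. If $y<d$, then

$$\frac{\sharp E_\ell}{\sharp E_r}\le\prod_{j=r}^{\ell-1}\frac{y-j}{j+1}\le\binom d\ell\Big/\binom dr\le2^d\Big/\binom dr.\qquad\square$$

*End of the proof of Theorem 1.3.* If $\sharp\Gamma\ge2^d$, the upper bound follows from (2.3) and (5.1). Suppose that $\sharp\Gamma<2^d$.

Let $f$ be a function on $\Gamma$. After subtracting a constant, we may assume that it has mean zero on $B_r$. By [13, Theorem 3.1], $K(B_r)$ is bounded in terms of $\varepsilon$, so $\|f\mathbf 1_{B_r}\|^2\le AQ(f)$.

The directed Poincaré inequality [5, Theorem 1.10] provides, for any function $F$ on $\mathcal S$, a nonincreasing function $G$ with

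$$\|F-G\|^2\le\frac12\sum\big(F(y)-F(x)\big)_+^2.$$

Here the sum runs over all edges of $\mathcal S$, with upper endpoint $y$. Take $F=|f|$. Only edges of $\Gamma$ contribute, so $\|F-G\|^2\le Q(f)$. Replacing $G$ by $G_+\mathbf 1_\Gamma$ preserves both this bound and monotonicity.

The nonempty level sets $\{G^2>u\}$, $u\ge0$, are now decreasing subsets of $\Gamma$. Integrating Lemma 5.1 over $u$ gives $\|G\|^2\le R\|G\mathbf 1_{B_r}\|^2$. Therefore

$$\|f\|\le\sqrt{Q(f)}+\sqrt R\,\Big(\sqrt{Q(f)}+\|f\mathbf 1_{B_r}\|\Big).$$

Thus $\operatorname{Var}(f)\le ARQ(f)$, and (5.1) gives the upper bound.

For the lower bound we add the ball to the two-subcube example of [4]. Let $F'$ be the face spanned by the last $d$ coordinates, and put

$$\Gamma=B_r\cup F_d\cup F',\qquad S=F_d\setminus(B_r\cup F').$$

Since $B_r\cup F'$ is decreasing, every edge of $\Gamma$ leaving $S$ ends in $F_d\cap B_r$ or in $F_d\cap F'$. By the choice of $\beta$, each of these two sets has $2^{(2\beta-1)N+o(N)}$ points. Hence $\sharp S\sim2^d$ and $Q(\mathbf 1_S)\le2^{(2\beta-1)N+o(N)}$. By symmetry $\eta(S)\le1/2$, so $\operatorname{Var}(\mathbf 1_S)\ge\sharp S/2$. It follows that $1/\lambda(\Gamma)\ge2^{(1-\beta)N-o(N)}$. □

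## References

[1] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste (1995) Sobolev inequalities in disguise. *Indiana Univ. Math. J.* **44**, 1033–1074.

[2] Y. Chen (2026) Mixing time under monotone censoring. With an appendix by Y. Peres. arXiv:2609.16515.

[3] P. Diaconis and L. Saloff-Coste (1996) Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6**, 695–750.

[4] J. Ding and E. Mossel (2014) Mixing under monotone censoring. *Electron. Commun. Probab.* **19**, 1–6.

[5] Y. Fei and R. Ferreira Pinto Jr. (2025) On the spectral expansion of monotone subsets of the hypercube. *Proc. APPROX/RANDOM*, LIPIcs **353**, Art. 42. Theorem numbers refer to arXiv:2505.02685.

[6] S. Goel, R. Montenegro and P. Tetali (2006) Mixing time bounds via the spectral profile. *Electron. J. Probab.* **11**, 1–26.

[7] L. Gross (1975) Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

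[8] J. Hermon and Y. Peres (2018) A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Relat. Fields* **170**, 769–800.

[9] L. Lovász (1979) *Combinatorial Problems and Exercises*. North-Holland, Amsterdam.

[10] M. Löwe and C. Meise (2001) Note on the knapsack Markov chain. *Stoch. Process. Appl.* **94**, 155–170.

[11] P. Mathieu (2002) Log-Sobolev and spectral gap inequalities for the knapsack Markov chain. *Markov Processes Relat. Fields* **8**, 595–610.

[12] B. Morris and A. Sinclair (2004) Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.* **34**, 195–226.

[13] P. Oliveira Santos, R. Tripathi and P. Youssef (2026) Log-Sobolev under random monotone censoring. arXiv:2606.09221.

[14] F.W.J. Olver, D.W. Lozier, R.F. Boisvert and C.W. Clark (eds.) (2010) *NIST Handbook of Mathematical Functions*. Cambridge University Press.

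[15] O.S. Rothaus (1985) Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* **64**, 296–313.

[16] L. Saloff-Coste (1997) Lectures on finite Markov chains. In: *Ecole d'Été de Probabilités de Saint-Flour*, Lect. Notes Math. **1665**, 301–413.

[17] A. Samorodnitsky (2008) A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679.

[18] B. Simon (1983) Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré Sect. A* **38**, 295–308.
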